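# How Much Can General Basis Functions Gain in Local Fitting?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider univariate regression with Gaussian errors, a regression function of Hölder smoothness $s$, and an unknown design density which has Hölder smoothness $r$ and is bounded away from zero. We find the best rate of convergence, in truncated squared error at interior points, among all least squares fits with $p+1$ basis functions and non-negative weights. Basis and weights may depend on the sample size and the target point, but not on the data. For $p\ge1$ the rate is $n^{-2q/(2q+1)}$ with

$$q=\min\{s,\;p+1+r,\;p+\max(r,2)\}.$$

The polynomial basis, with a suitable kernel, attains this rate for every $s$ if and only if $r\le2$. For smoother designs the possible gain in order is unbounded: the constant and one periodic function, with a symmetric non-negative kernel, attain the minimax rate whenever $1\le s\le r+1$. If basis and kernel operate on a single scale, the best order is a staircase function of $r$ which ends at $2p+2$.

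## 1 Introduction

In local polynomial modelling, a higher order of the bias is paid for with more local parameters (Fan & Gijbels, 1996). Einbeck (2001) asked whether $1,x,\ldots,x^p$ are really the best functions to fit locally, and proposed the general local model

$$Y=\alpha_0(x)\Phi_0(X)+\ldots+\alpha_p(x)\Phi_p(X)+\sigma(X)\varepsilon. \tag{1}$$

For a power basis $1,\Phi,\ldots,\Phi^p$ with $\Phi'(x)\neq0$ he derived the asymptotic bias and variance; see also Einbeck (2004). These formulas have the same order in the bandwidth as those for polynomials. They leave open whether some other choice of $p+1$ functions gives a better rate.

Several ways to gain order are known. A local linear fit gains one order if it is evaluated away from the centre of the kernel (Choi & Hall, 1998). The equivalent kernel of a local polynomial fit, however, has at most $p$ sign changes, whatever non-negative weights are used (Sidorenko & Riedel, 2018). For smooth designs, kernels with negative values give arbitrarily high order (see McMurry & Politis, 2008). The result closest to ours is due to Cao, Okuno, Nakagawa & Shimodaira (2021), who fit even powers of the distance to the target point. With $p+1$ functions they reach the minimax rate up to smoothness $2p+2$, provided that the design density is as smooth as the regression function. We know of no earlier lower bound in terms of the number of basis functions which covers arbitrary bases.

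In this paper we determine the best rate for every $p$. It is governed by the smoothness of the design density. Section 2 describes the class of estimators. Section 3 gives the optimal rate over all bases and over the monotone power bases. In Section 4 we construct a basis which is optimal for smooth designs and passes the order $2p+2$ by any desired amount. Section 5 solves the same problem for fits with a single bandwidth. The proofs are in the Appendix.

## 2 The general basis

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent observations of $Y=m(X)+\sigma(X)\varepsilon$. Here $X$ has density $f$ on $[0,1]$, the error $\varepsilon$ is standard normal and independent of $X$, and $\sigma$ is a fixed function bounded away from zero and infinity.

**Definition 1.** *Let $\mathbf\Phi=(\Phi_0,\ldots,\Phi_p)^T$ and $w\ge0$ be non-random Borel functions, which may depend on $n$ and, measurably, on the target point $x$. Let $\mathbf X$ have rows $\mathbf\Phi(X_i)^T$, and put $\mathbf W=\mathrm{diag}(w(X_i))$ and $\mathbf y=(Y_1,\ldots,Y_n)^T$. Then*

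$$\hat m(x)=\mathbf\Phi(x)^T(\mathbf X^T\mathbf W\mathbf X)^+\mathbf X^T\mathbf W\mathbf y$$

*is called a local basis fit of degree $p$. The superscript $+$ denotes the Moore–Penrose inverse.*

This is the weighted least squares fit of (1). No continuity, integrability or support conditions are imposed.

For $s>0$ let $j_0$ be the largest integer strictly below $s$, and define on $[0,1]$

$$\|g\|_s=\max_{j\le j_0}\|g^{(j)}\|_\infty+\sup_{t\ne t'}\frac{|g^{(j_0)}(t)-g^{(j_0)}(t')|}{|t-t'|^{s-j_0}}.$$

We assume that $m$ lies in $\mathcal M_s=\{m:\|m\|_s\le1\}$, and that $f$ lies in the class $\mathcal F_r$ of densities with $f\ge1/2$ and $\|f\|_r\le2$. The fit may be tuned to $s$ and $r$. For a compact interval $J\subset(0,1)$ of positive length, the pointwise and integrated risks are

$$R_x=\sup_{m,f}E\min\{1,(\hat m(x)-m(x))^2\},\qquad R_J=\sup_{m,f}\int_JE\min\{1,(\hat m(x)-m(x))^2\}\,dx,$$

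with suprema over $\mathcal M_s\times\mathcal F_r$. We truncate the loss because even a local linear fit can have infinite unconditional variance (Seifert & Gasser, 1996). Our lower bounds hold a fortiori without truncation.

Write $a_n(q)=n^{-2q/(2q+1)}$, and call $q$ the order of this rate. By Stone (1980, 1982), every estimator satisfies

$$R_x\ge c\,a_n(s)\quad(x\in J),\qquad R_J\ge c\,a_n(s). \tag{2}$$

All bounds are meant for large $n$. The positive constants $c,C$ may change from line to line and may depend on $p,s,r,J$ and $\sigma$.

## 3 Asymptotics

For $p\ge1$ define

$$\rho_{\rm all}=\begin{cases}p+1+r,&0<r\le1,\\ p+2,&1\le r\le2,\\ p+r,&r\ge2,\end{cases}$$

and for $p=0$ put $\rho_{\rm all}=1+\min(r,1)$.

**Theorem 1 (Arbitrary bases).** *Let $p\ge0$, $s,r>0$ and $x\in J$. With infima over all local basis fits of degree $p$,*

$$\inf R_x\asymp\inf R_J\asymp a_n(\min\{s,\rho_{\rm all}\}).$$

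The lower bound $a_n(\rho_{\rm all})$ also holds in probability, and it holds even if $m$ is known to be a polynomial of degree at most $p+2$ (Proposition 1 in Appendix A).

**Theorem 2 (Monotone power bases).** *Put $\rho_{\rm mon}=p+1+\min(r,1)$. If the infima in Theorem 1 are restricted to bases $1,\Phi,\ldots,\Phi^p$ with monotone $\Phi$, the non-negative weights remaining arbitrary, then*

$$\inf R_x\asymp\inf R_J\asymp a_n(\min\{s,\rho_{\rm mon}\}).$$

*This rate is attained with $\Phi(t)=t$.*

Thus **some basis has a better rate than the polynomial basis of the same size if and only if $p\ge1$, $r>2$ and $s>p+2$.**

The idea of the lower bound is as follows. Let $\ell$ be the linear functional which maps the responses to $\hat m(x)$, and let $\Pi m$ be the function fitted to $m$. Multiplying the design density by $1+\psi$ changes the fit, to first order, by $\ell(\psi\,(m-\Pi m))$. Counting dimensions gives two polynomials $m$ for which this cannot always be small. The first has degree at most $p+1$ and satisfies $\Pi m=0$. The second has degree at most $p$ and makes $\psi\mapsto\ell(\psi\,\Pi m)$ a measure of one sign. Such a measure is controlled by its second moment, which explains the threshold $r=2$.

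### Remark: The choice of the kernel

For even $p$, the polynomial basis attains the rate of Theorem 2 with any bounded symmetric kernel of compact support. For odd $p$ we use an asymmetric kernel. In the case $p=1$ this is the skewing effect of Choi & Hall (1998).

## 4 Bias reduction with a periodic basis function

We now replace the highest power $t^p$ by a periodic function. Assume $p\ge1$, $r\ge1$ and $s\ge p$, and put

$$q=\min(s,p+r),\qquad h=n^{-1/(2q+1)},\qquad h_0=n^{-1/(2p+1)},\qquad h_1=n^{-1/2},\qquad\eta=n^{-5}.$$

Choose four disjoint closed intervals of length $1/10$ in $(0,1/2)$. Let $E_0,E_+,E_-,E_\infty$ be the sets of those $u$ for which the distance from $nu$ to the nearest integer lies in the first, second, third and fourth interval. Each set is symmetric, has period $1/n$ and covers a fifth of every period. Let $\Phi$ be an even $C^\infty$ function of period $1/n$ with

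$$\Phi(0)=1,\qquad\Phi=0\text{ on }E_0,\qquad\Phi=\pm\eta\text{ on }E_\pm,\qquad\Phi=1/\eta\text{ on }E_\infty.$$

Let $H$ be an even Lipschitz function, supported on $[-1,1]$, with $\int H=1$ and $\int v^jH(v)\,dv=0$ for $1\le j\le s+r$. Denote its positive and negative parts by $H^+$ and $H^-$, and define

$$\begin{aligned}
W(u)&=h_0^{-1}\,1\{|u|\le h_0,\ u\in E_0\},\\
L(u)&=h^{-1}\big[H^+(u/h)\,1\{u\in E_+\}-H^-(u/h)\,1\{u\in E_-\}\big],\\
M(u)&=h_1^{-1}\,1\{|u|\le h_1/2,\ u\in E_\infty\}.
\end{aligned}$$

Up to an irrelevant normalization, our kernel is the symmetric non-negative function

$$K=\eta^{-2}W+\eta^{-1}|L|+\eta^2M.$$

**Theorem 3.** *Let $p\ge1$, $r\ge1$ and $s\ge p$. The local basis fit with basis $1,t,\ldots,t^{p-1},\Phi(t-x)$ and weights $K(t-x)$ satisfies*

$$\sup_{x\in J}R_x\le C\,a_n(\min\{s,p+r\}).$$

The construction rests on the identities

$$\eta^2K=W+\eta|L|+\eta^4M,\qquad K\Phi=L+\eta M,\qquad K\Phi^2=M+\eta|L|. \tag{3}$$

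They place three different kernels in the normal equations. Let $\hat P$ be the least squares polynomial of degree $p-1$ with weights $W(X_i-x)$. Neglecting the terms in $\eta$, the fit becomes

$$\tilde m(x)=\hat P(x)+\frac{\sum_iL(X_i-x)\,(Y_i-\hat P(X_i))}{\sum_iM(X_i-x)}. \tag{4}$$

So a single least squares fit computes a pilot estimate, smooths its residuals with a higher-order kernel, and divides by a density estimate. The errors of the pilot and of the density estimate enter through their product. This mechanism is familiar from twicing (Tukey, 1977; Newey, Hsieh & Robins, 2004).

### Remark: One basis for the whole curve

If $x$ is a multiple of $1/n$, then $\Phi(t-x)=\Phi(t)$. On this grid the estimator is therefore the fit of (1) with one smooth basis and the translates of one kernel. Using the nearest grid point in $J$ for all other $x$ adds an error of at most $1/n$. For $p=1$ the basis is the power basis $1,\Phi$, and it attains the minimax rate (2) for $1\le s\le r+1$.

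## 5 Fitting with a single bandwidth

The kernel of Section 4 involves three bandwidths. We next determine what can be achieved with one.

**Definition 2.** *A sequence of local basis fits has a single bandwidth if, after an invertible linear change of basis,*

$$w(t)=K_n\Big(\frac{t-x}h\Big),\qquad\Phi_j(t)=\varphi_{n,j}\Big(\frac{t-x}h\Big),\qquad h\to0,\quad nh\to\infty.$$

*Here the $K_n$ vanish outside a fixed compact interval $I\ni0$. Moreover $K_n\to K$ and $\varphi_{n,j}\to\varphi_j$ uniformly on $I$, the limits are bounded, and $\varphi_0,\ldots,\varphi_p$ are linearly independent in $L^2(K)$.*

For bounded kernels of compact support this includes the estimators in Theorem 2 of Einbeck (2001), because $(\Phi(x+hv)-\Phi(x))/(h\Phi'(x))\to v$. Put

$$\rho_{\rm one}=\max_{k=1,\ldots,p+1}\min\{k+r,\;2p+3-k\}. \tag{5}$$

**Theorem 4.** *Let $p\ge0$, $s,r>0$ and $x\in J$. Every sequence of fits of degree $p$ with a single bandwidth satisfies $R_x\ge c\,a_n(\min\{s,\rho_{\rm one}\})$, where $c$ may depend on the sequence. There is such a sequence with $\sup_{x\in J}R_x\le C\,a_n(\min\{s,\rho_{\rm one}\})$.*

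For odd $k$, the $k$-th term of (5) is attained by any bounded symmetric kernel of compact support, together with the basis

$$1,\,u,\,\ldots,\,u^{k-1},\;u^{k+1},\,u^{k+3},\,\ldots,\,u^{2p+1-k},\qquad u=t-x. \tag{6}$$

Hence, as the design gets smoother, it pays to exchange odd powers for higher even powers. The last step, $k=1$, is the basis of Cao et al. (2021). It is a power basis with $\Phi'(x)=0$.

| | $r$ | 0.5 | 1 | 2 | 3 | 4 | 5 | 7 | 20 |
|---|---|---|---|---|---|---|---|---|---|
| $p=1$ | $\rho_{\rm mon}$ | 2.5 | 3 | 3 | 3 | 3 | 3 | 3 | 3 |
| | $\rho_{\rm one}$ | 2.5 | 3 | 3 | 4 | 4 | 4 | 4 | 4 |
| | $\rho_{\rm all}$ | 2.5 | 3 | 3 | 4 | 5 | 6 | 8 | 21 |
| $p=3$ | $\rho_{\rm mon}$ | 4.5 | 5 | 5 | 5 | 5 | 5 | 5 | 5 |
| | $\rho_{\rm one}$ | 4.5 | 5 | 5 | 6 | 6 | 7 | 8 | 8 |
| | $\rho_{\rm all}$ | 4.5 | 5 | 5 | 6 | 7 | 8 | 10 | 23 |

Table 1: Highest attainable order for monotone power bases, for a single bandwidth, and for arbitrary fits.

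For $p\ge1$, a single bandwidth suffices for all $s$ exactly when $r\le3$.

## 6 Outlook

The fit of Section 4 shows that the lower bound is sharp. Its weights range over many orders of magnitude, and we make no claim about its finite-sample behaviour. The bases (6) are much simpler to use.

Our lower bounds concern the worst case over $\mathcal M_s\times\mathcal F_r$. They do not exclude gains for a particular $m$ from a well-guessed basis, and they do not cover bases estimated from the data. We have not determined the best order for non-monotone power bases of degree $p\ge2$ when $r>2$, nor for multivariate covariates.

# Appendix

## A Proof of Theorems 1 and 2

Part III of Appendix C, with $k=p+1$, gives a polynomial fit of order $\min\{s,\rho_{\rm mon}\}$. This is the upper bound of Theorem 2. It is also that of Theorem 1, unless $p\ge1$, $r>2$ and $s>p+2$, in which case Theorem 3 applies. The lower bounds follow from (2) and the next proposition.

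**Proposition 1.** *Let $q=\rho_{\rm all}$, or let $q=\rho_{\rm mon}$ if only monotone power bases are admitted. There are $\tau,\alpha_0>0$ and, for each large $n$, a prior distribution on finitely many pairs $(m,f)\in\mathcal M_s\times\mathcal F_r$ under which*

$$P\big(|\hat m(x)-m(x)|>\tau n^{-q/(2q+1)}\big)\ge\alpha_0$$

*for every admitted fit of degree $p$ and every $x\in[0,1]$. Each of these $m$ is a polynomial of degree at most $p+2$.*

### I. Subsampling and reweighting

Without moment conditions, $n^{-1}\mathbf X^T\mathbf W\mathbf X$ need not be close to any deterministic matrix. We therefore work on a fixed data set.

Fix $x$, $w$, $\mathbf\Phi$ and data $(Z_i,y_i)$, $i\le N$. Write $w_i=w(Z_i)$ and $\phi_i=\mathbf\Phi(Z_i)$. For multipliers $\xi\in[0,\infty)^N$ put

$$\mathbf G(\xi)=\sum_i\xi_iw_i\phi_i\phi_i^T,\qquad T(\xi;y)=\mathbf\Phi(x)^T\mathbf G(\xi)^+\sum_i\xi_iw_i\phi_iy_i.$$

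Then $T$ is linear in $y$ and unchanged if $\xi$ is multiplied by a positive number. Define further

$$\mathbf b=\mathbf G(\mathbf 1)^+\mathbf\Phi(x),\qquad\ell_i=w_i\phi_i^T\mathbf b,\qquad\beta(y)=\mathbf G(\mathbf 1)^+\sum_iw_i\phi_iy_i,$$

$$\ell(y)=\sum_i\ell_iy_i=\mathbf\Phi(x)^T\beta(y),\qquad\Delta(y,\psi)=\sum_i\ell_i\psi_i\big(y_i-\phi_i^T\beta(y)\big).$$

Let $\nu=(\nu_i)$ be the probability vector proportional to $w_i(\phi_i^T\mathbf b)^2$, with $\nu=0$ if $\mathbf b=0$, and write $\nu(y)=\sum\nu_iy_i$. Functions are identified with their vectors of values at the $Z_i$.

We use two kinds of random $\xi\in\{0,1\}^N$:

- (B) The coordinates are independent, with means in $[1/3,2/3]$.
- (S) $\xi$ is uniform among the vectors with exactly $n$ ones, where $2n\le N\le8n$ and $n>p$.

In both cases every polynomial $F$ of degree at most $p+1$ satisfies the hypercontractive inequality

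$$EF(\xi)^4\le C\,(EF(\xi)^2)^2, \tag{7}$$

with $C$ depending only on $p$. For (B) see O'Donnell (2014, Chapter 10). For (S) it is a consequence of the logarithmic Sobolev inequality of Lee & Yau (1998); see Lemma 2.4, Proposition 2.5 and the proof of Corollary 2.6 in Kwan, Sudakov & Tran (2019).

**Lemma 1.** *Let $y_0\in\mathbb R$ and $\Theta=\{j/(3p+3):j=0,\ldots,p+1\}$. The following hold with constants depending only on $p$.*

*(a) Under (B) or (S), $P\big(|T(\xi;y)-y_0|\ge c\,|T(E\xi;y)-y_0|\big)\ge c$.*

*(b) If $\psi\in[-1,1]^N$, then $|\Delta(y,\psi)|\le C\max_{\theta\in\Theta}|T(\mathbf 1+\theta\psi;y)-y_0|$.*

*Proof.* Let $U$ be the span of the vectors $w_i\phi_i$, and let $d=\dim U\le p+1$. The case $d=0$ is trivial. Otherwise project all vectors onto $U$, which does not change $T$, and let $D(\xi)$ be the determinant of $\mathbf G(\xi)$ on $U$. It is positive if all $\xi_i>0$. The Cauchy–Binet formula and Cramer's rule give

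$$D(\xi)=\sum_{|S|=d}D_S\prod_{i\in S}\xi_i,\qquad D(\xi)T(\xi;y)=\sum_{|S|=d}D_ST_S\prod_{i\in S}\xi_i.$$

Here $D_S\ge0$ and $T_S$ are the values of $D$ and $T$ at the indicator of $S$. This is the classical representation of least squares as an average of exact fits; see Wu (1986). The second identity also holds if $D(\xi)=0$, since then all terms vanish.

Thus $D$ and $F=D\cdot(T-y_0)$ are multilinear and homogeneous of degree $d$. Under (B) or (S) it follows that

$$EF(\xi)/ED(\xi)=T(E\xi;y)-y_0.$$

To prove (a) we may assume $EF\ne0$. By (7) and the Paley–Zygmund inequality, $|F|\ge\frac12(EF^2)^{1/2}\ge\frac12|EF|$ with probability at least $2c_0$, for some $c_0>0$. By Markov's inequality, $D>ED/c_0$ has probability at most $c_0$. So with probability at least $c_0$ we have $D>0$ and $|F|/D\ge\frac12c_0|EF|/ED$.

For (b), normalize $D$ and $F$ so that $D(\mathbf 1)=1$. Then $D(\mathbf 1+\theta\psi)$ is an average of products $\prod_{i\in S}(1+\theta\psi_i)$. It is bounded on $\Theta$ and has a bounded derivative at zero. Since $F(\mathbf 1+\theta\psi)$ is a polynomial in $\theta$ of degree at most $p+1$, interpolation on $\Theta$ bounds its coefficients by $C$ times the maximum in (b). The same bound follows for the derivative of $F/D$ at $\theta=0$. Differentiating the matrix inverse shows that this derivative is $\Delta(y,\psi)$. ∎

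### II. The prior

Put $h=n^{-1/(2q+1)}$, so that $h^q\sqrt{nh}=1$. For integers $0\le k\le1/h$ and $1\le j\le p+2$, and signs $\omega=(\omega_k)$, define

$$z_{kj}=(k+\mathrm ij)h,\qquad\chi_{kj}(t)=\frac h{z_{kj}-t},\qquad\Psi_j^\omega=\sum_k\omega_k\chi_{kj},$$

where $\mathrm i^2=-1$. We claim that $\|\Psi_j^\omega\|_r\le Ch^{-r}$.

The $e$-th derivative of $\chi_{kj}$ is at most $Ch^{-e}(1+|t/h-k|)^{-e-1}$ in modulus. Hence $\Psi_j^\omega=O(\log(1/h))$, and its derivatives of order $e\ge1$ are $O(h^{-e})$. This proves the claim for $r>1$. For $r\le1$ put $\mu_k=\max\{|\chi_{kj}(t)|,|\chi_{kj}(t')|\}$. Then

$$|\chi_{kj}(t)-\chi_{kj}(t')|\le\min\{2\mu_k,\ \mu_k^2|t-t'|/h\}\le2\mu_k^{1+r}(|t-t'|/h)^r,$$

and $\sum_k\mu_k^{1+r}\le C$, so the claim holds again.

Let $\mathcal D_\omega$ be the list of functions

$$\kappa,\quad\kappa t,\quad\kappa t^2,\quad\kappa h^r\,\mathrm{Re}\,\Psi_j^\omega,\quad\kappa h^r\,\mathrm{Im}\,\Psi_j^\omega\qquad(1\le j\le p+2).$$

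Choose the constant $\kappa>0$ so small that each of them has $\|\psi\|_r\le1/2$, and that $\kappa t^j\in\mathcal M_s$ for $j\le p+2$. The prior draws $\omega$ uniformly. It then draws, uniformly and independently,

$$\psi\in\mathcal D_\omega,\qquad\theta\in\Theta,\qquad m\in\{0,\kappa,\kappa t,\ldots,\kappa t^{p+2}\},$$

and takes $f$ proportional to $1+\theta\psi$. These densities belong to $\mathcal F_r$. Given $\omega$, the number of choices is bounded in terms of $p$.

### III. Consequences of a small error probability

Fix $x$ and a fit for sample size $n$. Put $\delta=\tau h^q$, and let $\alpha$ be the probability in Proposition 1. We call an event *likely* if its complement has probability at most $C\alpha+C/n$. No constant below depends on $\tau$, $x$ or the fit.

Let $Z_1,\ldots,Z_{8n}$ be uniform on $[0,1]$ and $\varepsilon_1,\ldots,\varepsilon_{8n}$ standard normal, all independent of each other and of $\omega$. Fix $(\omega,\psi,\theta,m)$ for the moment, and let $\alpha'$ be the probability that $|\hat m(x)-m(x)|>\delta$ under the corresponding pair $(m,f)$.

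First apply the same $w$ and $\mathbf\Phi$ to a sample of size $N\in[2n,8n]$ from $(m,f)$. A random subset of size $n$ is a sample of size $n$ from $(m,f)$. By Lemma 1(a) under (S), the error of the fit to all $N$ observations therefore exceeds $C\delta$ with probability at most $C\alpha'$.

Next put $y_i=m(Z_i)+\sigma(Z_i)\varepsilon_i$ and keep each pair $(Z_i,y_i)$ independently with probability $(1+\theta\psi(Z_i))/2$. Let $\xi$ be the indicator of the pairs kept. Given their number, they form a sample from $(m,f)$. By Chebyshev's inequality their number is below $2n$ with probability at most $C/n$. Hence

$$P\big(|T(\xi;y)-m(x)|>C\delta\big)\le C\alpha'+C/n. \tag{8}$$

By Lemma 1(a) under (B), applied conditionally on the data, (8) also holds for $T(\mathbf 1+\theta\psi;y)$, with larger constants.

Sum these bounds over $(\psi,\theta,m)$ and average over $\omega$. Subtracting the case $m=0$ removes the noise. So it is likely that $|T(\mathbf 1+\theta\psi;m)-m(x)|\le C\delta$ for all $\psi,\theta,m$ in the lists.

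Write $\|P\|$ for the largest modulus of the coefficients of a polynomial $P$. Extend $\ell$ and $\Delta$ linearly to complex arguments, and put $\mathcal E(g)=\ell(g)-g(x)$. Using $\theta=0$ and Lemma 1(b), we find it likely that, for all $P$ of degree at most $p+2$,

$$|\mathcal E(P)|\le C\delta\|P\|,\qquad|\Delta(P,\psi)|\le C\delta\|P\|\quad(\psi\in\mathcal D_\omega). \tag{9}$$

Choose $k$ with $|kh-x|\le h$, and abbreviate $z_j=z_{kj}$ and $\chi_j=\chi_{kj}$. Reversing the sign $\omega_k$ preserves the joint law of $\omega$ and the $Z_i$, so (9) is also likely for the reversed signs. Subtracting the two versions isolates $\chi_j$. Thus it is likely that

$$|\Delta(P,\chi_j)|\le C\delta h^{-r}\|P\|,\qquad|\Delta(P,Q)|\le C\delta\|P\|\|Q\|\quad(\deg Q\le2). \tag{10}$$

For $m=0$ and $\theta=0$ the fit is $\sum\ell_i\sigma(Z_i)\varepsilon_i$. Given the $Z_i$, its modulus exceeds any number below its standard deviation with probability more than $0.3$. Hence it is likely that

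$$\sum_i\ell_i^2\le C\delta^2. \tag{11}$$

For $p=0$ we need one more bound. In this case

$$\sum_i\xi_i(\ell_i-\nu_i)=(T(\xi;1)-1)\sum_i\xi_i\nu_i.$$

Let the $\xi_i$ be fair coins. By (8), with $\theta=0$ and $m\in\{0,\kappa\}$, the left side is likely to be at most $C\delta$ in modulus. The same holds for $\mathbf 1-\xi$, and therefore for $\sum(2\xi_i-1)(\ell_i-\nu_i)$. By (7) and the Paley–Zygmund inequality, applied given the $Z_i$, it is likely that $\sum(\ell_i-\nu_i)^2\le C\delta^2$. With (11) this gives

$$\sum_i\nu_i^2\le C\delta^2\qquad\text{if }p=0. \tag{12}$$

Finally $\int|\chi_j|^2\le\pi h$. By Markov's inequality, with probability at least $1/2$,

$$\sum_i|\chi_j(Z_i)|^2\le Cnh\qquad(1\le j\le p+2). \tag{13}$$

Suppose that $\alpha$ is below a sufficiently small constant $\alpha_0$ and that $n$ is large. Then (9)–(13) hold together for some distinct points $Z_i$. We fix these points and derive a contradiction for small $\tau$.

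### IV. Counting dimensions

By (11), (13) and the Cauchy–Schwarz inequality, $|\ell(\chi_j)|\le C\tau$. On the other hand $|\chi_j(x)|\ge1/(p+3)$. So $|\mathcal E(\chi_j)|\ge c$ if $\tau$ is small.

Let $P$ have degree at most $d\le p+1$, with $\|P\|=1$. We have

$$P(t)\chi_j(t)=P(z_j)\chi_j(t)-h\,\frac{P(z_j)-P(t)}{z_j-t},$$

and the last fraction is a polynomial with bounded coefficients. Applying $\mathcal E$ and using (9) gives $c|P(z_j)|\le|\mathcal E(P\chi_j)|+C\delta$. Lagrange interpolation at $z_1,\ldots,z_{d+1}$ gives $\max_j|P(z_j)|\ge ch^d$. Therefore

$$h^d\le C\max_j|\mathcal E(P\chi_j)|+C\delta. \tag{14}$$

*The first polynomial.* Since $\beta$ takes values in $\mathbb R^{p+1}$, there is a $P$ of degree at most $p+1$ with $\|P\|=1$ and $\beta(P)=0$. Then $\ell(P)=0$, so $|P(x)|\le C\delta$ by (9). Moreover $\ell(P\chi_j)=\Delta(P,\chi_j)$. As $|\chi_j|\le1$, (10) and (14) yield

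$$h^{p+1+r}\le C\delta. \tag{15}$$

*The second polynomial.* Let $S_j$ be the tangent line of $\chi_j$ at $x$. Put $\tilde\chi_j=\chi_j-S_j$ and $u=t-x$. From $|\chi_j'|\le1/h$ and $|\chi_j''|\le2/h^2$ we get

$$\|S_j\|\le C/h,\qquad|\tilde\chi_j|\le u^2/h^2.$$

Since $\mathcal E(P\chi_j)=\ell(P\tilde\chi_j)+\mathcal E(PS_j)$, (9) and (14) show that every $P$ of degree at most $p$ with $\|P\|=1$ satisfies

$$h^p\le C\max_j|\ell(P\tilde\chi_j)|+C\delta/h,\qquad|\ell(Pu^2)|\le C\delta. \tag{16}$$

By (9), $\ell(1)\ne0$ and hence $\mathbf b\ne0$. The quotient $\mathbb R^{p+1}/\mathbb R\mathbf b$ has dimension $p$, so we can choose such a $P$ with $\beta(P)\in\mathbb R\mathbf b$. Then there is a real $\lambda$ with

$$\Delta(P,\psi)=\ell(P\psi)-\lambda\nu(\psi)\qquad\text{for all }\psi. \tag{17}$$

Taking $\psi=u^2$ and using (10) and (16) gives $|\lambda|\nu(u^2)\le C\delta$. Because $\nu$ is non-negative,

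$$|\ell(P\tilde\chi_j)|\le|\Delta(P,\chi_j)|+|\Delta(P,S_j)|+h^{-2}|\lambda|\nu(u^2)\le C\delta\,(h^{-r}+h^{-2}).$$

By (16),

$$h^{p+\max(r,2)}\le C\delta. \tag{18}$$

If $p\ge1$ and $q=\rho_{\rm all}$, then (15) and (18) give $h^q\le C\tau h^q$. This is false for small $\tau$.

*Degree zero.* If $p=0$, take $P=1$ in (17). With $\psi=1$ we find $\lambda=1+O(\delta)$, so $\nu(u^2)\le C\delta$. Integrate the inequality $1\le3|\chi_1|+u^2/h^2$ with respect to $\nu$. By (12) and (13) we obtain $1\le C\tau+C\delta/h^2$. Since $q\le2$, this is false for small $\tau$.

*Monotone power bases.* Here $\ell_i=w_iQ(\Phi(Z_i))$ for a polynomial $Q$ of degree at most $p$. Along the ordered $Z_i$, the $\ell_i$ therefore change sign at most $p$ times. So there is a $P$ of degree at most $p$ with $\|P\|=1$ and $\ell_iP(Z_i)\ge0$ for all $i$. Then

$$|\ell(P\tilde\chi_j)|\le h^{-2}\ell(Pu^2)\le C\delta h^{-2},$$

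and (16) gives $h^{p+2}\le C\delta$. Together with (15), this is the required contradiction for $q=\rho_{\rm mon}$. ∎

## B Proof of Theorem 3

Put $u=X-x$ and $\mathbf z=((u/h_0)^j)_{0\le j<p}$, and write $\mathbb P_n$ for the sample mean. All bounds are uniform in $m$, $f$ and $x\in J$. If $E$ is one of the four periodic sets and $g$ has compact support and total variation $\mathrm{TV}(g)$, then comparison on each period gives

$$\Big|\int_Eg-\frac15\int g\Big|\le\frac{\mathrm{TV}(g)}n. \tag{19}$$

### I. Reduction to (4)

Let $\Omega$ be the event that the eigenvalues of $\mathbb P_n[W\mathbf z\mathbf z^T]$ lie in $[c,C]$ and that $\mathbb P_nM\ge c$. By (19) and $1/2\le f\le2$, the expectations satisfy bounds of this form. Since $nh_0\ge nh_1=\sqrt n$, Bernstein's inequality gives $P(\Omega^c)\le Ce^{-c\sqrt n}$ for suitable constants. The loss is truncated, so $\Omega^c$ may be ignored.

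Use $(\mathbf z,\Phi)$ as regressors and multiply the first $p$ normal equations by $\eta^2$. Call the resulting system $\mathbf A\gamma=\mathbf v$, and put

$$\mathbf A_0=\begin{pmatrix}\mathbb P_n[W\mathbf z\mathbf z^T]&0\\\mathbb P_n[L\mathbf z^T]&\mathbb P_nM\end{pmatrix},\qquad\mathbf v_0=\begin{pmatrix}\mathbb P_n[W\mathbf zY]\\\mathbb P_n[LY]\end{pmatrix}.$$

Each of $W,|L|,M,\|\mathbf z\|$ is at most $C\sqrt n$. By (3),

$$\|\mathbf A-\mathbf A_0\|\le C\eta n^{3/2},\qquad\|\mathbf v-\mathbf v_0\|\le C\eta n\,\mathbb P_n|Y|,\qquad\|\mathbf v_0\|\le Cn\,\mathbb P_n|Y|.$$

On $\Omega$ we have $\|\mathbf A_0^{-1}\|\le Cn$. Hence $\mathbf A$ is invertible with $\|\mathbf A^{-1}\|\le Cn$, and

$$\|\mathbf A^{-1}\mathbf v-\mathbf A_0^{-1}\mathbf v_0\|\le C\eta n^{9/2}\,\mathbb P_n|Y|=Cn^{-1/2}\,\mathbb P_n|Y|.$$

Since $\Phi(0)=1$, the fit $\hat m(x)$ is the sum of the first and last entries of $\mathbf A^{-1}\mathbf v$. The corresponding sum for $\mathbf A_0^{-1}\mathbf v_0$ is $\tilde m(x)$. Thus $E[(\hat m(x)-\tilde m(x))^2;\Omega]\le C/n$.

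### II. The error of (4)

Let $P_0$ be the Taylor polynomial of $m$ at $x$ of degree $p-1$. Put $e=m-P_0$, so that $|e|\le C|u|^p$, and write $\hat P-P_0=\sum_{j<p}d_j(u/h_0)^j$. The vector $(d_j)$ equals $\mathbb P_n[W\mathbf z\mathbf z^T]^{-1}\mathbb P_n[W\mathbf z(e+\sigma\varepsilon)]$. Hence, on $\Omega$,

$$E(d_j^2\mid X_1,\ldots,X_n)\le C\big(h_0^{2p}+(nh_0)^{-1}\big)\le Ch_0^{2p}. \tag{20}$$

From (4),

$$\mathbb P_nM\cdot(\tilde m(x)-m(x))=\mathbb P_n[L(e+\sigma\varepsilon)]+d_0\,\mathbb P_n[M-L]-\sum_{j=1}^{p-1}d_jh_0^{-j}\,\mathbb P_n[Lu^j]. \tag{21}$$

By Taylor's theorem, $ef$ is the sum of a polynomial in $u$, which has degree at most $s+r$ and no constant term, and a remainder $O(|u|^s+|u|^{p+r})$. Expand $u^jf$ and $f$ in the same way. The moment conditions on $H$, together with (19) and $(nh)^{-1}=h^{2q}$, give

$$E[Le]=O(h^q),\qquad E[Lu^j]=O(h^{j+r}+h^q)\quad(1\le j<p),$$

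$$EL=\tfrac15f(x)+O(h^r+h^q),\qquad EM=\tfrac15f(x)+O(n^{-1/2}).$$

The sample means of $L(e+\sigma\varepsilon)$ and of $Lu^j$, $0\le j<p$, have standard deviation $O((nh)^{-1/2})=O(h^q)$. That of $M$ has standard deviation $O(n^{-1/4})$. The factors of the $d_j$ in (21) depend on the design only. By (20), the root mean square of (21) on $\Omega$ is therefore at most

$$C\Big\{h^q+h_0^p\,(h^r+h^q+n^{-1/4})+\sum_{j=1}^{p-1}h_0^{p-j}(h^{j+r}+h^q)\Big\}.$$

This is $O(h^q)$, because $h_0\le h$, $q\le p+r$ and $h_0^pn^{-1/4}\le n^{-7/12}$. Since $\mathbb P_nM\ge c$ on $\Omega$, the theorem follows. ∎

## C Proof of Theorem 4

In this appendix the constants may depend on the sequence of fits.

### I. Reduction to the bias

Write $\varphi_n=(\varphi_{n,0},\ldots,\varphi_{n,p})^T$, with limit $\varphi$, and define

$$\mathbf G_f=\int K_n\varphi_n\varphi_n^T\,f(x+hv)\,dv,\qquad\beta=\mathbf G_f^{-1}\int K_n\varphi_n\,(fm)(x+hv)\,dv,$$

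$$T_h(f,m)=\varphi_n(0)^T\beta,\qquad B_h=\sup_{m,f}|T_h(f,m)-m(x)|.$$

The eigenvalues of $\mathbf G_f$ lie in $[c,C]$, and $B_h$ is bounded. Put $v_i=(X_i-x)/h$ and $\hat{\mathbf G}=(nh)^{-1}\sum_i(K_n\varphi_n\varphi_n^T)(v_i)$. By Bernstein's inequality, $\hat{\mathbf G}\ge\mathbf G_f/2$ except with probability $Ce^{-cnh}$. On this event

$$\hat m(x)-T_h(f,m)=\varphi_n(0)^T\hat{\mathbf G}^{-1}\frac1{nh}\sum_iK_n(v_i)\varphi_n(v_i)\big(Y_i-\varphi_n(v_i)^T\beta\big).$$

The summands are centred, so the mean square on this event is $O(1/(nh))$. Consequently

$$R_x\le CB_h^2+C/(nh),\qquad B_h^2\le CR_x+C/(nh).$$

We also have $R_x\ge c/(nh)$. Indeed, if $\varphi(0)=0$, then $T_h(1,1)\to0$, so $B_h\ge1/2$ and $R_x\ge c$. Otherwise write $\hat m(x)=\sum\ell_iY_i$. With probability tending to one, $\sum\ell_i\varphi_n(v_i)=\varphi_n(0)$ and at most $Cnh$ of the $\ell_i$ are non-zero. Then $\sum\ell_i^2\ge c/(nh)$, and the choice $m=0$ gives the claim. Altogether

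$$R_x\asymp B_h^2+(nh)^{-1}. \tag{22}$$

### II. The lower bound

By (2) and (22) it suffices to show that $B_h\ge ch^{\rho_{\rm one}}$. Suppose instead that $B_h=o(h^{\rho_{\rm one}})$ along a subsequence.

Let $V$ be the span of the $\varphi_j$ in $L^2(K)$ and $\Pi$ the orthogonal projection onto $V$. Let $\Lambda\in V$ satisfy $\langle\Lambda,\varphi_j\rangle=\varphi_j(0)$ for all $j$. For bounded $\psi$ define $A_\psi g=\Pi(\psi g)$ on $V$, and put $A=A_{v^2}$. The operator $A$ is positive definite. The corresponding objects for $K_n$ and $\varphi_n$ carry a subscript $n$, and their coordinates converge to those of the limits.

We use two families of pairs $(m,f)$. Both lie in $\mathcal M_s\times\mathcal F_r$ if $\kappa$ is small and $\theta$ ranges over a small fixed interval $[0,\theta_0]$.

First let $\psi$ be smooth with compact support, and take $f\propto1+\theta h^r\psi((t-x)/h)$ and $m=\kappa(t-x)^j$. Then

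$$T_h=\kappa h^j\big\langle\Lambda_n,(\mathrm{Id}+\theta h^rA_{\psi,n})^{-1}\Pi_n[(1+\theta h^r\psi)v^j]\big\rangle_n.$$

Second, take $f\propto1+\theta(t-x)^2$ and $m=\kappa(t-x)^j/(1+\theta(t-x)^2)$. Then

$$T_h=\kappa h^j\big\langle\Lambda_n,(\mathrm{Id}+\theta h^2A_n)^{-1}\Pi_nv^j\big\rangle_n.$$

In both cases $T_h-m(x)$ is a quotient of polynomials in $\theta$ of degree at most $p+1$, and the denominator tends to $1$ coefficientwise. The quotient is bounded by $B_h$ on $[0,\theta_0]$. So the coefficients of the numerator are $O(B_h)$, and the same is true of each Taylor coefficient of the quotient at zero. Dividing by the relevant power of $h$ and passing to the limit along the subsequence, we obtain

$$\Lambda\cdot(v^j-\Pi v^j)\,K=0\quad\text{a.e.}\qquad\text{if }j+r\le\rho_{\rm one}, \tag{23}$$

$$\langle\Lambda,\Pi1\rangle=1,\qquad\langle\Lambda,A^i\Pi v^j\rangle=0\qquad\text{if }1\le2i+j\le\rho_{\rm one}. \tag{24}$$

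Let $k$ be the smallest positive integer with $k+r>\rho_{\rm one}$. Then $\Pi1,\ldots,\Pi v^{k-1}$ are linearly independent. For $k=1$ this follows from (24). For $k\ge2$ it follows from (23), because $\Lambda K\ne0$ on a set of positive measure. Thus $k\le p+1$, and (5) forces $2p+3-k\le\rho_{\rm one}$.

For $d\ge0$ let $V_d\subset V$ be the span of the $A^i\Pi v^j$ with $2i+j\le d$. Suppose that $V_{d+2}=V_d$ and $d+2\le\rho_{\rm one}$. Then $A$ maps $V_d$ injectively into itself, so $\Pi1\in AV_d$. This contradicts (24). Hence each of the $p+2-k$ inclusions in

$$V_{k-1}\subset V_{k+1}\subset\ldots\subset V_{2p+3-k}$$

is strict. As $\dim V_{k-1}\ge k$, we get $\dim V\ge p+2$, a contradiction.

### III. The upper bound

Fix $k\in\{1,\ldots,p+1\}$, and put $d=2p+3-k$ and $\mathcal N=\{k,k+2,\ldots,d-1\}$. We need a bounded density $K$ of compact support whose monic orthogonal polynomials satisfy $Q_j(0)=0$ for all $j\in\mathcal N$.

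For odd $k$, any symmetric $K$ will do. For even $k$, consider the recursion

$$Q_{-1}=0,\qquad Q_0=1,\qquad Q_{j+1}=(v-b_j)Q_j-Q_{j-1},$$

with $b_0=b_1=1$ and $b_j=0$ for $j\ge2$. It gives $Q_2(0)=Q_4(0)=\ldots=0$. By Favard's theorem (Chihara, 1978), the $Q_j$ are orthogonal for a probability measure $\mu$ with infinite support. The support is compact because the coefficients are bounded.

Convolve $\mu$ with a narrow uniform density, and multiply the result by the polynomial of degree at most $2d$ which restores the moments of $\mu$ up to order $2d$. The moment matrices of $\mu$ are non-singular, so this polynomial tends to $1$ as the width tends to zero. For a small width we obtain a density $K$ with the same $Q_0,\ldots,Q_{d-1}$.

As basis take the $Q_j$ with $j<d$ and $j\notin\mathcal N$. These are $p+1$ functions, and their span $V$ contains all polynomials of degree below $k$. For $k=p+1$ they span the polynomials of degree at most $p$, and for odd $k$ they span the same space as (6). On a polynomial $g$ of degree below $d$, the projection $\Pi$ deletes the components with index in $\mathcal N$. Therefore

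$$\deg\Pi g\le\deg g,\qquad(\Pi g)(0)=g(0). \tag{25}$$

Expand $m$ about $x$. The remainder contributes $O(h^s)$ to $T_h(f,m)-m(x)$, and the powers $(t-x)^j$ with $j<k$ are reproduced exactly. For $j\ge k$ put $\psi(v)=f(x+hv)/f(x)-1$. Then

$$T_h(f,(t-x)^j)=h^j\Big[\sum_{i\ge0}(-A_\psi)^i\,\Pi\big((1+\psi)v^j\big)\Big](0).$$

Replacing $\psi$ by its Taylor polynomial $\sum_{1\le e<r}f_eh^ev^e$, whose coefficients $f_e$ are bounded, changes this expression by $O(h^{j+r})$. After the replacement, collect the powers of $h$. For $e<d$, the coefficient of $h^e$ arises from $v^j$ by projections and by multiplications with powers of $v$ of total degree $e-j$. By repeated use of (25), it is a polynomial of degree at most $e$ which vanishes at zero. The remaining terms are $O(h^d)$.

Hence $B_h=O(h^q)$ with $q=\min\{s,\,k+r,\,2p+3-k\}$, uniformly in $x\in J$. Choosing $h=n^{-1/(2q+1)}$ in (22) gives $\sup_{x\in J}R_x\le Ca_n(q)$. Maximizing over $k$ completes the proof. ∎
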